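# An Iterative Scheme for Equilibrium, Variational Inequality, and Fixed Point Problems: How Far Closedness Can Be Weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add probing steps to the scheme of Wang and Zhou and apply it to countable families of fixed point, monotone equilibrium, and monotone variational inequality problems with a common solution. Our results hold in strictly convex reflexive spaces with the Kadec-Klee property and a Fréchet differentiable norm. In the separable case, the scheme converges strongly to the generalized projection of the starting point onto the solution set, provided that none of the quasi-ϕ-nonexpansive mappings has a *hidden extension*. This condition is strictly weaker than closedness and than fixed-point closedness. It holds, for instance, when the set of discontinuities contains no line segment. For self-mappings of the whole space, we show that it is optimal among all deterministic or randomized methods that use values of the mapping and are correct for continuous mappings. In the same setting, closedness can be dropped altogether exactly when the fixed point set has interior points or is a closed hyperplane, and one point of discontinuity can be tolerated exactly when the space is separable.

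## 1. Introduction

In what follows, $E$ is a smooth, strictly convex and reflexive real Banach space with dual $E^*$, and $C$ is a nonempty closed convex subset of $E$. We write $J:E\to E^*$ for the normalized duality mapping and put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad H(x,y)=\{v\in E:\phi(v,y)\le\phi(v,x)\}. \tag{1.1}$$

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$.

Let $S:C\to C$ have fixed point set $F(S)$. We call $S$ *quasi-ϕ-nonexpansive* if $F(S)\ne\emptyset$ and $\phi(p,Sx)\le\phi(p,x)$ whenever $p\in F(S)$ and $x\in C$. We call it *closed* if its graph is norm closed. The set of its strong asymptotic fixed points is

$$\tilde F(S)=\{w\in C:\ z_n\to w\text{ and }Sz_n\to w\text{ for some }\{z_n\}\subset C\}. \tag{1.2}$$

This set contains $F(S)$. If the two sets coincide, $S$ is *fixed-point closed*. Every closed mapping is fixed-point closed.

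For $f:C\times C\to\mathbb R$, let $\mathrm{EP}(f)=\{p\in C:f(p,y)\ge0\ \forall y\in C\}$. The customary hypotheses, for all $x,y,z\in C$, are:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Under these hypotheses, the resolvent $\mathrm{Res}_{f,r}$ with $r>0$ sends $x$ to the unique $z\in C$ satisfying

$$f(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$

Suppose that $A:C\to E^*$ is monotone and hemicontinuous, that is, weakly continuous on segments. Then $f_A(x,y)=\langle y-x,Ax\rangle$ satisfies (A1)–(A4), and $\mathrm{EP}(f_A)$ is the solution set $\mathrm{VI}(C,A)$ of the variational inequality for $A$.

The shrinking projection method is due to Takahashi, Takeuchi, and Kubota [1]. In 2011, following Zegeye and Shahzad [2], Wang and Zhou [3] studied the iteration

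$$\begin{gathered}
y_n=J^{-1}\Big(\alpha_0Jx_n+\sum_{i=1}^m\alpha_iJR_ix_n\Big),\\
C_n=C\cap H(x_n,y_n),\qquad D_n=\bigcap_{k=1}^nC_k,\qquad x_{n+1}=\Pi_{D_n}x_1,
\end{gathered} \tag{1.4}$$

with positive weights of sum one. Each $R_i$ is a closed quasi-ϕ-nonexpansive mapping, a resolvent of a continuous monotone operator, or a resolvent of a bifunction that satisfies (A1), (A2), (A4) and is continuous in its first variable. They proved strong convergence to the generalized projection of $x_1$ onto the nonempty common solution set when $E$ is uniformly smooth and has the Kadec-Klee property.

Several of these hypotheses are known to be unnecessary for related schemes. Kimura and Takahashi [4] treated arbitrary families of relatively nonexpansive mappings, with a Fréchet differentiable norm in place of uniform smoothness. Recently, Uba [5] treated countable families of all three kinds of problems with Bregman distances, for closed mappings in uniformly smooth and uniformly convex spaces. Closedness has been relaxed to fixed-point closedness by Bauschke, Chen, and Wang [6, 7] and in the work on weak relatively nonexpansive mappings; see, for example, [8].

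All these theorems require $\tilde F(S)=F(S)$, and without it (1.4) can converge to a point that is not fixed. In a different direction, overrelaxed methods in Hilbert spaces reach some feasible point under an interior point condition on the constraints [9, 10].

In this paper, we determine how far one can go beyond fixed-point closedness. Let $\{R_i\}_{i\in I}$ list the mappings and the resolvents, where $I=\{1,\dots,m\}$ or $I=\mathbb N$. Fix a set $\Lambda\subset\mathbb N$ of *probing steps*. At a step $n\in\Lambda$, we evaluate one mapping $R_{i_n}$ at one additional point $q_n\in C$. The iteration is

$$\begin{gathered}
x_1\in C,\qquad y_n=J^{-1}\Big(\alpha_{n,0}Jx_n+\sum_{i\in I}\alpha_{n,i}JR_ix_n\Big),\\
C_n=\begin{cases}C\cap H(x_n,y_n),&n\notin\Lambda,\\ C\cap H(x_n,y_n)\cap H(q_n,R_{i_n}q_n),&n\in\Lambda,\end{cases}\\
D_n=\bigcap_{k=1}^nC_k,\qquad x_{n+1}=\Pi_{D_n}x_1 .
\end{gathered} \tag{1.5}$$

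We write $Q_i=\{q_n:n\in\Lambda,\ i_n=i\}$. The following notion describes the obstruction that remains.

**Definition 1.1.** A *hidden extension* for a quasi-ϕ-nonexpansive mapping $S:C\to C$ is a closed convex set $K$ such that

$$F(S)\subsetneq K\subset\tilde F(S)\quad\text{and}\quad K\setminus F(S)\text{ has empty interior relative to }C. \tag{1.6}$$

Suppose that a common solution exists, and that $E$ has the Kadec-Klee property and a Fréchet differentiable norm. We give one deterministic probing rule, which works for every infinite set $\Lambda$, however sparse. With this rule and a mild condition on the weights, (1.5) converges strongly to the generalized projection of $x_1$ onto the solution set whenever each mapping satisfies one of three conditions (Theorem 3.1):

- it is fixed-point closed;
- it has no hidden extension, and $C$ is separable;
- its fixed point set has nonempty interior or is a closed hyperplane.

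The last condition involves no continuity at all, and it requires no interior point of the common solution set.

For $C=E$, we then prove converse statements for every deterministic or randomized method that evaluates the mapping and is correct for continuous mappings. Every hidden extension gives rise, after a translation, to a mapping on which the method fails (Theorem 3.6). In a nonseparable space, one point of discontinuity is enough to make it fail (Theorem 3.7). The resulting characterizations are collected in Corollary 3.8.

The contribution is this treatment of mappings that are not fixed-point closed. We do not claim the passage to countable families, the use of (A3), or the weaker geometry as new in themselves, and we prove no rate of convergence. Imposing constraints at a dense set of points is a familiar device in semi-infinite programming [11]. The negative results use the idea of a resisting oracle [12], and the difficulty that lower-dimensional sets cause for separation oracles is classical [13].

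## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $B$ is the closed unit ball of $E$. The Kadec-Klee property means that $z_n\rightharpoonup w$ and $\|z_n\|\to\|w\|$ together imply $z_n\to w$.

We use the following standard facts [14, 15]. The mapping $J$ is a homogeneous, norm-to-weak continuous bijection, and $E^*$ is strictly convex. The function $\phi$ is continuous on $E\times E$ and weakly lower semicontinuous in its first variable. It satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and vanishes exactly when $x=y$. Moreover,

$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle, \tag{2.1}$$

$$\phi(v,y)-\phi(v,x)=2\langle v,Jx-Jy\rangle+\|y\|^2-\|x\|^2. \tag{2.2}$$

Thus $H(x,y)$ is closed and convex, and

$$x\in H(x,y)\iff x=y. \tag{2.3}$$

In particular, if $S$ is quasi-ϕ-nonexpansive, then $F(S)=C\cap\bigcap_{x\in C}H(x,Sx)$ is closed and convex. For $p\in E$, the function

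$$V_p(\xi)=\phi(p,J^{-1}\xi)=\|p\|^2-2\langle p,\xi\rangle+\|\xi\|^2 \tag{2.4}$$

is continuous and strictly convex on $E^*$, and its sublevel sets are bounded.

Our convergence theorems need only one further property of the space:

(P) if $w\in E$ and $\phi(w,z_n)\to0$, then $z_n\to w$.

**Lemma 2.1** (see [14]). *If $K\subset E$ is nonempty, closed and convex, $x\in E$, and $v\in K$, then*

$$\langle v-\Pi_Kx,Jx-J\Pi_Kx\rangle\le0,\qquad \phi(v,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(v,x). \tag{2.5}$$

**Lemma 2.2** (see [16, 17]). *If $f$ satisfies (A1)–(A4), then (1.3) has a solution $z\in C$ for every $x\in E$ and $r>0$.*

The next three lemmas are essentially known; compare [4, 17, 18]. We prove them under our hypotheses.

**Lemma 2.3.** *If $f$ satisfies (A1)–(A4) and $r>0$, then $\mathrm{Res}_{f,r}:C\to C$ is single-valued and fixed-point closed, with fixed point set $\mathrm{EP}(f)$. It is quasi-ϕ-nonexpansive if $\mathrm{EP}(f)\neq\emptyset$.*

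*Proof.* If $z$ and $z'$ solve (1.3), then (A2) gives $\langle z-z',Jz-Jz'\rangle\le0$, so $z=z'$ by (2.1). The description of the fixed points follows from (1.3).

Let $p\in\mathrm{EP}(f)$ and $z=\mathrm{Res}_{f,r}x$. Then $f(z,p)\le0$, so $\langle p-z,Jz-Jx\rangle\ge0$. Therefore

$$\phi(p,x)=\phi(p,z)+\phi(z,x)+2\langle p-z,Jz-Jx\rangle\ge\phi(p,z).$$

Finally, let $u_n\to w$ and $z_n=\mathrm{Res}_{f,r}u_n\to w$. Since $Jz_n-Ju_n\rightharpoonup0$, we have

$$f(y,z_n)\le\tfrac1r\langle y-z_n,Jz_n-Ju_n\rangle\to0 .$$

By (A4), $f(y,w)\le0$ for all $y\in C$. For $y_t=ty+(1-t)w$ with $0<t<1$, convexity gives $0=f(y_t,y_t)\le tf(y_t,y)$. Now (A3) yields $f(w,y)\ge0$. □

**Lemma 2.4.** *(i) If $E$ has the Kadec-Klee property and a Fréchet differentiable norm, then (P) holds, and $J$, $J^{-1}$ and all generalized projections are norm continuous.*

*(ii) If $E$ is locally uniformly convex, then (P) holds.*

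*Proof.* Let $\phi(w,z_n)\to0$. Then $\|z_n\|\to\|w\|$ and $\langle w,Jz_n\rangle\to\|w\|^2$. The case $w=0$ is trivial, so assume $w\ne0$.

In case (ii), the inequality $\|w+z_n\|\,\|z_n\|\ge\langle w+z_n,Jz_n\rangle$ gives $\|w+z_n\|\to2\|w\|$. Hence $z_n\to w$.

In case (i), Šmulyan's criterion for Fréchet differentiability gives $Jz_n\to Jw$. By (2.1), $\phi(z_n,w)\to0$, so $w$ is the only weak cluster point of $\{z_n\}$. The Kadec-Klee property gives $z_n\to w$. This argument also shows that $J$ is continuous.

If $\xi_n\to\xi$, then $\phi(J^{-1}\xi,J^{-1}\xi_n)\to0$, so $J^{-1}$ is continuous by (P). If $u_n\to u$, then the points $a_n=\Pi_Ku_n$ are bounded by (2.5). With $a=\Pi_Ku$, (2.1) and (2.5) give

$$\phi(a,a_n)\le2\langle a_n-a,Ja_n-Ja\rangle\le2\langle a_n-a,Ju_n-Ju\rangle\to0 .$$

Thus $a_n\to a$. □

**Lemma 2.5.** *Assume (P). If $\{D_n\}$ is a decreasing sequence of closed convex sets with nonempty intersection $D$, then $\Pi_{D_n}u\to\Pi_Du$ for every $u\in E$.*

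*Proof.* Put $u_n=\Pi_{D_n}u$ and $z=\Pi_Du$. The numbers $\phi(u_n,u)$ increase to a limit $\ell\le\phi(z,u)$. Hence $\{u_n\}$ has a weak cluster point $a$, and $a\in D$. It follows that $\phi(z,u)\le\phi(a,u)\le\ell$. By (2.5), $\phi(z,u_n)\le\phi(z,u)-\phi(u_n,u)\to0$, and (P) applies. □

We turn to hidden extensions. If a convex set $K\supsetneq F(S)$ has nonempty interior in $E$, then so does $K\setminus F(S)$, because $\operatorname{int}K$ is dense in $K$ and $F(S)$ is closed. For $C=E$, the second condition in (1.6) therefore says precisely that $K$ has empty interior.

**Lemma 2.6.** *A quasi-ϕ-nonexpansive mapping $S:C\to C$ has no hidden extension in each of the following cases:*

(i) *$\tilde F(S)\setminus F(S)$ contains no nondegenerate segment;*

(ii) *the set of points of discontinuity of $S$ contains no nondegenerate segment;*

(iii) *$S$ is continuous at all points of a neighborhood of $F(S)$ in $C$.*

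*Proof.* Let $K$ be a hidden extension, $p\in F(S)$, and $z\in K\setminus F(S)$. Then $F(S)\cap[p,z]=[p,p']$ for some $p'\neq z$, and $(p',z]\subset\tilde F(S)\setminus F(S)$. Every point of $\tilde F(S)\setminus F(S)$ is a point of discontinuity. Hence (i), (ii) and (iii) all fail. □

If $C$ is not separable, the probes cannot be dense, and we use a substitute. Call the probes in (1.5) *saturated* if there is a set $X\subset E$ containing all the iterates $x_n$ such that

(X1) $X$ and $J(X)$ are vector spaces over $\mathbb Q$;

(X2) $\Pi_Cx\in Q_i$ and $R_i\Pi_Cx\in X$ for all $x\in X$ and $i\in I$.

**Lemma 2.7.** *Let $\Lambda$ be infinite. There is a deterministic rule that selects $(i_n,q_n)$ from previously computed data so that the probes are saturated and, if $C$ is separable, every $Q_i$ is dense in $C$.*

*Proof.* Enumerate $\mathbb Q$ as $\{s_k\}$. Let $\{c_n\}$ be dense in $C$ if $C$ is separable, and let $c_n=x_1$ otherwise. Start with $X_0=\{0\}$ and an empty queue. At step $n$, obtain the finite list $X_n$ by adding to $X_{n-1}$

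- the points $x_n$, $c_n$, and $R_{i_k}q_k$ for $k\in\Lambda$, $k<n$;
- the points $x+y$, $J^{-1}(Jx+Jy)$, and $s_kx$ for $x,y\in X_{n-1}$, $k\le n$.

Append to the queue, in a fixed order, all pairs $(i,x)\in I\times X_n$ with $i\le n$. If $n\in\Lambda$, remove the first pair $(i,x)$ and set $(i_n,q_n)=(i,\Pi_Cx)$.

Every appended pair is eventually removed, so $X=\bigcup_nX_n$ satisfies (X2). Condition (X1) follows from the construction and the homogeneity of $J$. Finally, $c_n=\Pi_Cc_n\in Q_i$ for all $n$ and $i$. □

The next proof uses a norming pair of subspaces, as in the construction of separable complemented subspaces of reflexive spaces; compare [19].

**Lemma 2.8.** *Let $X$ satisfy (X1), and let $L$ be an intersection of sets $H(x,y)$ with $x,y\in X$. If $L$ has nonempty interior in $E$, then $L\cap\overline X\subset\overline{L\cap X}$.*

*Proof.* The sets $E_0=\overline X$ and $G=\overline{J(X)}$ are closed subspaces. The equality $\|\xi|_{E_0}\|=\|\xi\|$ holds for $\xi\in J(X)$, and hence for all $\xi\in G$.

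Let $a+\rho B\subset L$ with $\rho>0$. Then $\xi|_{E_0}\mapsto\langle a,\xi\rangle$, for $\xi\in G$, is a well-defined bounded linear functional on a subspace of $E_0^*$. By the Hahn-Banach theorem and the reflexivity of $E_0$, there is $a_0\in E_0$ with $\langle a_0-a,\xi\rangle=0$ for all $\xi\in G$. By (2.2), $L$ is invariant under translation by $a_0-a$. Thus $a_0+\rho B\subset L$.

Let $z\in L\cap E_0$ and $0<t<1$. The ball $(1-t)z+ta_0+t\rho B$ lies in $L$. Its center lies in $E_0$, so it meets $X$. Letting $t\to0$ gives $z\in\overline{L\cap X}$. □

The remaining two lemmas serve the negative results. The first is related to Matoušková's theorem that closed convex sets with empty interior in separable reflexive spaces are Haar null [20]. We give a direct proof by Rådström's cancellation argument.

**Lemma 2.9.** *Let $K\subset E$ be nonempty, closed and convex, with empty interior.*

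(i) *Either $K$ lies in a closed hyperplane, or $K+M$ has empty interior for every compact set $M$.*

(ii) *If $\eta$ is a strongly measurable $E$-valued random variable and $\varepsilon>0$, then every open ball contains a point $v$ with $\mathbb P(\eta\in K+v)<\varepsilon$.*

*Proof.* (i) Suppose that $K$ lies in no closed hyperplane, so that $\operatorname{span}(K-K)$ is dense. Suppose also that $K+M$ has an interior point. After translating $M$, we have $2\rho B\subset K+M$ for some $\rho>0$.

Choose a finite set $Y\subset\operatorname{span}(K-K)$ with $M\subset Y+\rho B$. There are $k_1,\dots,k_l\in K$ such that every element of $Y$ has the form $\sum_jt_jk_j$ with $\sum_jt_j=0$. Let $c$ be the barycenter of the $k_j$. For large $\lambda>0$ we have $c+Y/\lambda\subset K$. Hence

$$2\rho B\subset K'+\rho B,\qquad K'=K+\lambda(K-c)=(1+\lambda)K-\lambda c .$$

Every functional of norm one therefore has supremum at least $\rho$ on the closed convex set $K'$. By separation, $\rho B\subset K'$, which contradicts $\operatorname{int}K=\emptyset$.

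(ii) Suppose first that $K\subset\{x:\langle x,\xi\rangle=\gamma\}$ with $\xi\ne0$. The distribution of $\langle\eta,\xi\rangle$ has at most countably many atoms, so we can choose $v$ in the ball such that $\gamma+\langle v,\xi\rangle$ is not an atom. Then $\mathbb P(\eta\in K+v)=0$.

Otherwise, use the tightness of the distribution of $\eta$ to choose a compact set $M$ with $\mathbb P(\eta\notin M)<\varepsilon$. By (i), the ball contains a point $v$ with $-v\notin K-M$. Then $K+v$ is disjoint from $M$. □

We now specify the methods to which the negative results apply. A *method* acts on quasi-ϕ-nonexpansive mappings $S:E\to E$. It receives a starting point $u\in E$ and an element $\omega$ of a fixed probability space. It produces evaluation points $e_1,e_2,\dots$ and approximations $x_1,x_2,\dots$, where $e_n$ and $x_n$ are determined by

$$u,\quad\omega,\quad Se_1,\dots,Se_{n-1}.$$

We require only that $e_n$ be strongly measurable in $\omega$ for each $u$ and each continuous $S$. There is no restriction on memory or computation. Deterministic methods correspond to a one-point probability space.

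A method is *admissible* if $x_n\rightharpoonup\Pi_{F(S)}u$ almost surely for every $u$ and every continuous quasi-ϕ-nonexpansive $S$.

**Lemma 2.10.** *Let $E$ have the Kadec-Klee property and a Fréchet differentiable norm, and let $K\subset E$ be nonempty, closed and convex, with empty interior. Fix a method, $u\in E$, and $\varepsilon>0$. Then there are $v\in E$ with $\|v\|<\varepsilon$ and a continuous mapping $T:E\to E$ with $F(T)=K+v$ such that*

$$\phi(p,Tx)<\phi(p,x),\quad\forall p\in K+v,\ x\notin K+v, \tag{2.6}$$

*and, with probability at least $1-\varepsilon$, the run on $T$ has no evaluation point in $K+v$.*

*Proof.* We construct continuous quasi-ϕ-nonexpansive mappings $T_n$ inductively. Put $v_0=0$, $\delta_0=\varepsilon$, $\chi_0\equiv1$, and let $T_0$ be the identity.

Given $T_{n-1}$, let $\eta_n$ be the $n$th evaluation point of the run on $T_{n-1}$. By Lemma 2.9, choose $v_n$ with

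$$\|v_n-v_{n-1}\|<\delta_{n-1}/2,\qquad\mathbb P(\eta_n\in K+v_n)<2^{-n}\varepsilon .$$

Since $K$ is closed, we can choose $0<\delta_n\le\delta_{n-1}/4$ such that the closed convex sets

$$L_n=\{x:d(x,K+v_n)\le\delta_n\},\qquad M_n=\{x:d(x,K+v_n)\le2\delta_n\}$$

satisfy

$$\mathbb P(\eta_n\in M_n)<2^{-n}\varepsilon. \tag{2.7}$$

Note that $M_n\subset L_{n-1}$ for $n\ge2$. Define

$$\chi_n(x)=\min\{1,\max\{0,\,2-d(x,K+v_n)/\delta_n\}\},\qquad\theta_n=\chi_{n-1}-\chi_n .$$

The function $\chi_n$ equals $1$ exactly on $L_n$ and vanishes outside $M_n$. Hence $\theta_n\ge0$, and $\theta_n(x)>0$ implies $x\notin L_n$. Set

$$T_nx=J^{-1}\Big(\chi_n(x)Jx+\sum_{k=1}^n\theta_k(x)J\Pi_{L_k}x\Big). \tag{2.8}$$

The coefficients sum to one. The mapping $T_n$ fixes every point of $L_n$, and it is continuous by Lemma 2.4. For $p\in L_n$, the convexity of $V_p$ and (2.5) give

$$\phi(p,T_nx)\le\phi(p,x)-\sum_{k=1}^n\theta_k(x)\,\phi(\Pi_{L_k}x,x). \tag{2.9}$$

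If $x\notin L_n$, then some $\theta_k(x)$ is positive, and so is the sum in (2.9). Thus $T_n$ is quasi-ϕ-nonexpansive with $F(T_n)=L_n$. This completes the induction.

The points $v_n$ converge to some $v$, with $\|v-v_n\|\le\frac23\delta_n$ for $n\geq 0$. Hence $\|v\|<\varepsilon$, $K+v\subset L_n$, and $\bigcap_nM_n=K+v$. By (2.8),

$$T_kx=T_nx\quad\text{whenever }k\ge n\text{ and }x\notin M_n. \tag{2.10}$$

We may therefore define $Tx=T_nx$ for $x\notin M_n$, and $Tx=x$ for $x\in K+v$. Inequality (2.9) gives (2.6), and so $F(T)=K+v$. The mapping $T$ is continuous on each open set $E\setminus M_n$. If $z_k\to w\in K+v$, then $\phi(w,Tz_k)\le\phi(w,z_k)\to0$, so $Tz_k\to w$ by (P). Thus $T$ is continuous everywhere.

By (2.7), the event $\{\eta_n\notin M_n\text{ for all }n\}$ has probability at least $1-\varepsilon$. We claim that, on this event, $\eta_n$ is the $n$th evaluation point of the run on $T$ and of the run on every $T_k$ with $k\ge n-1$. Assume this for the indices $j<n$. By (2.10), all these runs receive the same first $n-1$ values, namely $T_j\eta_j$. They therefore choose the same $n$th point, and for $T_{n-1}$ that point is $\eta_n$. This proves the claim. Since $\eta_n\notin M_n\supset K+v$, the lemma follows. □

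## 3. Main Results

**Theorem 3.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space with property (P), and let $C\subset E$ be nonempty, closed and convex. Consider at most countably many quasi-ϕ-nonexpansive mappings $S_j:C\to C$, bifunctions $f_k$ satisfying (A1)–(A4), and hemicontinuous monotone mappings $A_l:C\to E^*$, such that*

$$\mathcal F=\bigcap_jF(S_j)\cap\bigcap_k\mathrm{EP}(f_k)\cap\bigcap_l\mathrm{VI}(C,A_l)\neq\emptyset .$$

*Let $\{R_i\}_{i\in I}$ consist of the $S_j$ and of one resolvent of each $f_k$ and each $f_{A_l}$. Let the weights satisfy*

$$\alpha_{n,i}\ge0,\qquad\sum_{i\in\{0\}\cup I}\alpha_{n,i}=1,\qquad\limsup_{n\to\infty}\alpha_{n,i}>0\quad(i\in I). \tag{3.1}$$

*Then (1.5) is well defined. Suppose that, whenever $R_i$ is one of the $S_j$, at least one of the following holds:*

(a) *$R_i$ is fixed-point closed;*

(b) *$R_i$ has no hidden extension, and $Q_i$ is dense in $C$;*

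(c) *$F(R_i)$ has nonempty interior in $E$ or is a closed hyperplane of $E$, and the probes are saturated.*

*Then $\{x_n\}$ converges strongly to $\Pi_{\mathcal F}x_1$.*

*If no $S_j$ has a hidden extension and every $Q_i$, $i\in I$, is dense in $C$, then in addition $\bigcap_nD_n=\mathcal F$, and $\Pi_{D_n}u\to\Pi_{\mathcal F}u$ for every $u\in E$.*

*Proof.* By Lemma 2.3, all the $R_i$ are quasi-ϕ-nonexpansive, the resolvents satisfy (a), and $\mathcal F=\bigcap_iF(R_i)$.

First, we show that the iteration is well defined and convergent. Let $p\in\mathcal F$ and suppose that $x_n$ has been constructed. The set

$$B_n=\{\xi\in E^*:V_p(\xi)\le\phi(p,x_n)\}$$

is bounded, closed and convex, and it contains $Jx_n$ and all the $JR_ix_n$. Hence the series in (1.5) converges absolutely and $Jy_n\in B_n$. This means that $p\in H(x_n,y_n)$. We also have $p\in H(q_n,R_{i_n}q_n)$ for $n\in\Lambda$. By induction, every $D_n$ is a closed convex set containing $\mathcal F$. With $D=\bigcap_nD_n$, Lemma 2.5 gives

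$$x_n\to z:=\Pi_Dx_1. \tag{3.2}$$

Since $z\in H(x_n,y_n)$, we have $\phi(z,y_n)\le\phi(z,x_n)\to0$. By (P), $y_n\to z$. Therefore

$$Jx_n\rightharpoonup Jz,\qquad Jy_n\rightharpoonup Jz. \tag{3.3}$$

Next, we fix $i\in I$ and prove that $z\in F(R_i)$.

*Case (a).* Fix $p\in\mathcal F$, and put $t_n=\alpha_{n,i}$ and $a_n=JR_ix_n$. We can write

$$Jy_n=t_na_n+(1-t_n)b_n\quad\text{with }a_n,b_n\in B_n,$$

taking $b_n=Jx_n$ if $t_n=1$. The sets $B_n$ are uniformly bounded. By (3.1), along a subsequence we have $t_n\to t>0$, $a_n\rightharpoonup a$, and $b_n\rightharpoonup b$. By (3.3) and weak lower semicontinuity,

$$Jz=ta+(1-t)b,\qquad\max\{V_p(a),V_p(b)\}\le\phi(p,z)=V_p(Jz).$$

The strict convexity of $V_p$ forces $t=1$ or $a=b$. In either case $a=Jz$. Applying (2.2) with $v=z$ and with $v=p$, we obtain along the subsequence

$$\begin{aligned}
\phi(z,R_ix_n)-\phi(z,x_n)&=\phi(p,R_ix_n)-\phi(p,x_n)+2\langle z-p,Jx_n-a_n\rangle\\
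&\le2\langle z-p,Jx_n-a_n\rangle\longrightarrow0 .
\end{aligned} \tag{3.4}$$

By (P), $R_ix_n\to z$ along this subsequence. Hence $z\in\tilde F(R_i)=F(R_i)$.

For the other two cases, consider the closed convex set

$$K_i=C\cap\bigcap_{q\in Q_i}H(q,R_iq). \tag{3.5}$$

It contains both $D$ and $F(R_i)$.

*Case (b).* Let $w\in K_i$, and choose $w_k\in Q_i$ with $w_k\to w$. Then $\phi(w,R_iw_k)\le\phi(w,w_k)\to0$, so $R_iw_k\to w$. Thus $K_i\subset\tilde F(R_i)$.

By (2.3), the set $K_i\setminus F(R_i)$ is disjoint from the dense set $Q_i$, so it has empty interior relative to $C$. Since $K_i$ is not a hidden extension, we conclude that

$$z\in D\subset K_i=F(R_i). \tag{3.6}$$

*Case (c).* Let $X$ be as in the definition of saturation, and put

$$L=\bigcap_{x\in X}H(x,R_i\Pi_Cx).$$

If $v\in K_i$ and $x\in X$, then (X2) and (2.5) give

$$\phi(v,R_i\Pi_Cx)\le\phi(v,\Pi_Cx)\le\phi(v,x).$$

Hence $F(R_i)\subset K_i\subset L$. In particular $z\in L$, and $z\in\overline X$ by (3.2). If $x\in L\cap X$, then $x=R_i\Pi_Cx$ by (2.3), so $x\in C$ and $x=R_ix$. Thus

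$$L\cap X\subset F(R_i). \tag{3.7}$$

If $L=F(R_i)$, we are done. Otherwise $L$ has nonempty interior: either $F(R_i)$ does, or the convex set $L$ contains a closed hyperplane and a point outside it. Lemma 2.8 and (3.7) then give $z\in\overline{L\cap X}\subset F(R_i)$.

We have shown that $z\in\mathcal F$. Since $z$ minimizes $\phi(\cdot,x_1)$ on $D\supset\mathcal F$, it equals $\Pi_{\mathcal F}x_1$.

Finally, under the additional hypotheses, case (b) applies to every $i\in I$, because a fixed-point closed mapping has no hidden extension. Then (3.6) gives $D=\mathcal F$, and Lemma 2.5 finishes the proof. □

*Remark 3.2.* A uniformly smooth space is reflexive and has a Fréchet differentiable norm. By Lemma 2.4, Theorem 3.1 of [3] is therefore contained in case (a), with $\Lambda=\emptyset$ and constant weights.

The other cases cover mappings for which (1.4) fails. Let $C=E$ be a nonzero separable Hilbert space, and set

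$$Sx=x/\|x\|\quad\text{if }\|x\|>1,\qquad Sx=0\quad\text{if }\|x\|\le1 .$$

This mapping is quasi-nonexpansive with $F(S)=\{0\}$, and $\tilde F(S)\setminus F(S)$ is the unit sphere. Run (1.4) with $y_n=(1-\alpha)x_n+\alpha Sx_n$, where $0<\alpha<1$, from $x_1=2h$ with $\|h\|=1$. By induction,

$$x_n=\big(1+(1-\alpha/2)^{n-1}\big)h\longrightarrow h\notin F(S).$$

However, the sphere contains no nondegenerate segment. By Lemma 2.6 and case (b), iteration (1.5) with dense probes converges to $0$.

Combining Theorem 3.1 with Lemmas 2.6 and 2.7 gives the following statement. The scheme does not need to know which alternative holds for which mapping.

**Corollary 3.3.** *Let $E$, $C$, the three families, and the weights be as in Theorem 3.1, with $\mathcal F\neq\emptyset$. Let $\Lambda$ be infinite, and select the probes by Lemma 2.7. Suppose that each $S_j$ satisfies at least one of the following:*

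(i) *$S_j$ is fixed-point closed;*

(ii) *$C$ is separable, and the set of points of discontinuity of $S_j$ contains no nondegenerate segment (for example, it is countable);*

(iii) *$C$ is separable, and $S_j$ is continuous at all points of a neighborhood of $F(S_j)$ in $C$;*

(iv) *$F(S_j)$ has nonempty interior in $E$ or is a closed hyperplane of $E$.*

*Then $x_n\to\Pi_{\mathcal F}x_1$. In a Hilbert space, this applies to quasi-nonexpansive mappings, and the limit is the metric projection of $x_1$ onto $\mathcal F$.*

When $E$ is separable and $C$ has interior points, probing also removes the continuity hypothesis on the first variable of the bifunctions. Resolvents need not exist in this situation, and the target is the Minty solution set

$$\mathrm{MP}(g)=\{v\in C:g(x,v)\le0\ \forall x\in C\}.$$

Under (A1), (A2), and (A4), this set contains $\mathrm{EP}(g)$. The proof of Lemma 2.3 shows that the two sets coincide if (A3) also holds.

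**Corollary 3.4.** *In the setting of Theorem 3.1, let $E$ be separable and $\operatorname{int}C\ne\emptyset$. Let $\{g_k\}$ be at most countably many further bifunctions satisfying (A1), (A2), and (A4), with*

$$\mathcal G=\mathcal F\cap\bigcap_k\mathrm{MP}(g_k)\ne\emptyset .$$

*Choose indices $k_n$ and points $d_n\in C$ such that $\{d_n:k_n=k\}$ is dense in $C$ for every $k$. Replace $C_n$ in (1.5) by $\{v\in C_n:g_{k_n}(d_n,v)\le0\}$. If each $S_j$ satisfies (a), (b), or (c) for this iteration, then $x_n\to\Pi_{\mathcal G}x_1$.*

*Proof.* The modified sets are closed and convex and contain $\mathcal G$. The proof of Theorem 3.1 gives $x_n\to z=\Pi_Dx_1\in\mathcal F$. Fix $g=g_k$. We know that $g(q,z)\le0$ for all $q$ in a dense set $Q\subset C$, and it suffices to prove that $z\in\mathrm{MP}(g)$.

For $q\in\operatorname{int}C$, the convex lower semicontinuous function $g(q,\cdot)$ has a subgradient $a(q)$ at $q$. Thus

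$$\langle y-q,a(q)\rangle\le g(q,y)\le-g(y,q),\quad\forall y\in C. \tag{3.8}$$

It follows that $a(\cdot)$ is monotone on $\operatorname{int}C$. A monotone operator on a Banach space is locally bounded at the interior points of its domain [21], so $a(\cdot)$ is locally bounded.

Let $x\in C$, $c\in\operatorname{int}C$, and $s,t\in(0,1)$. Put $b=(1-s)x+sc$ and $w=(1-t)z+tb$, so that $w\in\operatorname{int}C$. Choose $w_n\in Q\cap\operatorname{int}C$ with $w_n\to w$ and $a(w_n)\rightharpoonup\xi$ for some $\xi\in E^*$. Passing to the limit in (3.8), and using $g(w_n,z)\le0$ and (A4), we get

$$\langle z-w,\xi\rangle\le0,\qquad\langle y-w,\xi\rangle\le-g(y,w)\quad(y\in C).$$

The first inequality implies $\langle b-w,\xi\rangle\ge0$. Taking $y=x$ and $y=c$ in the second, we obtain

$$(1-s)g(x,w)+sg(c,w)\le0 .$$

Let $t\to0$, using (A4), and then let $s\to0$. This gives $g(x,z)\le0$. □

*Remark 3.5.* Corollary 3.4 applies to $g=f_A$ for an arbitrary monotone mapping $A:C\to E^*$, continuous or not. The additional constraint is then $\langle v-d_n,Ad_n\rangle\le0$, and no resolvent of $A$ is computed.

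We now show that hidden extensions obstruct every admissible method.

**Theorem 3.6.** *Let $E$ be a strictly convex reflexive Banach space with the Kadec-Klee property and a Fréchet differentiable norm. Let $F\subsetneq K$ be nonempty closed convex subsets of $E$, where $K$ has empty interior. Let $u\in K\setminus F$ and $0<\varepsilon<1$. For every admissible method, there are $v\in E$ with $\|v\|<\varepsilon$ and a quasi-ϕ-nonexpansive mapping $S:E\to E$, continuous at every point outside $K+v$, such that*

$$F(S)=F+v,\qquad\tilde F(S)=K+v, \tag{3.9}$$

*and, with probability at least $1-\varepsilon$, the method started at $u$ converges weakly to a point that is not fixed by $S$.*

*Proof.* We first observe that

$$\Pi_{K+v}u\notin F+v\quad\text{for all sufficiently small }v. \tag{3.10}$$

Otherwise there are $v_k\to0$ with $a_k=\Pi_{K+v_k}u\in F+v_k$. Since $u+v_k\in K+v_k$, we have $\phi(a_k,u)\le\phi(u+v_k,u)\to0$. A weak cluster point $a$ of the bounded sequence $\{a_k\}$ then satisfies $a\in F$ and $\phi(a,u)=0$. This contradicts $u\notin F$.

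Decreasing $\varepsilon$, we may assume that (3.10) holds for $\|v\|<\varepsilon$. Take $v$ and $T$ from Lemma 2.10, and define

$$Sx=\begin{cases}Tx,&x\notin K+v,\\ \Pi_{F+v}x,&x\in K+v.\end{cases}$$

By (2.5) and (2.6), $S$ is quasi-ϕ-nonexpansive with $F(S)=F+v$. On the open complement of $K+v$ it is continuous and has no fixed point, so $\tilde F(S)\subset K+v$. Conversely, every $w\in K+v$ is a limit of points $z_k\notin K+v$, and $Sz_k=Tz_k\to w$. This proves (3.9).

With probability at least $1-\varepsilon$, the run on $T$ evaluates only at points where $S=T$. On this event the runs on $S$ and $T$ coincide. By admissibility, outside a null set their weak limit is $\Pi_{K+v}u$, which is not in $F(S)$ by (3.10). □

The next theorem shows that separability cannot be removed from Corollary 3.3(ii).

**Theorem 3.7.** *Let $E$ be as in Theorem 3.6 and nonseparable. For every admissible method, $u\in E$, and $0<\varepsilon<1$, there is a quasi-ϕ-nonexpansive mapping $S:E\to E$ with exactly one fixed point and at most one point of discontinuity such that, with probability at least $1-\varepsilon$, the method started at $u$ converges weakly to a point that is not fixed by $S$.*

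*Proof.* Apply Lemma 2.10 with $K=\{0\}$, and write $F(T)=\{z\}$. By strong measurability, there is a nonempty closed separable set $W$ that almost surely contains all evaluation points of the run on $T$.

The set $\{Jx-JTx:x\in W\}$ is separable by continuity, whereas $E^*$ is not. By the Hahn-Banach theorem and reflexivity, some $h\in E\setminus\{0\}$ annihilates this set. Put $p=z+h$. For $x\in W\setminus\{z\}$, (2.2) and (2.6) give

$$\phi(p,Tx)-\phi(p,x)=\phi(z,Tx)-\phi(z,x)<0 .$$

Thus the open set $U=\{x:\phi(p,Tx)<\phi(p,x)\}$ contains $W\setminus\{z\}$. It contains neither $z$ nor $p$. Set $\theta(z)=0$ and

$$\theta(x)=\frac{d(x,E\setminus U)}{d(x,E\setminus U)+d(x,W)}\qquad(x\neq z).$$

The denominator is positive, because the closed sets $W$ and $E\setminus U$ can meet only at $z$. So $\theta$ is continuous on $E\setminus\{z\}$, equals $1$ on $W\setminus\{z\}$, and vanishes outside $U$. Define

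$$Sx=J^{-1}\big(\theta(x)JTx+(1-\theta(x))Jp\big). \tag{3.11}$$

This mapping is continuous on $E\setminus\{z\}$. For $x\notin U$ we have $Sx=p$, and in particular $Sp=p$. For $x\in U$, the convexity of $V_p$ gives

$$\phi(p,Sx)\le\theta(x)\phi(p,Tx)<\phi(p,x).$$

Hence $S$ is quasi-ϕ-nonexpansive with $F(S)=\{p\}$.

With probability at least $1-\varepsilon$, all evaluation points of the run on $T$ lie in $W\setminus\{z\}$, where $S=T$. On this event the two runs coincide. By admissibility, outside a null set their weak limit is $z\ne p$. □

To combine the positive and negative results, call a class of quasi-ϕ-nonexpansive self-mappings of $E$ *solvable* if some admissible method converges weakly, almost surely, to a fixed point of $S$ for every $S$ in the class and every starting point. The method may be designed for the class.

For a nonempty closed convex set $F$ and a set $Z$ with $F\subset Z\subset E$, let $\mathcal M(F,Z)$ be the class of all quasi-ϕ-nonexpansive mappings $S:E\to E$ such that

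$$F(S)=F+v\quad\text{and}\quad\tilde F(S)\subset Z+v\quad\text{for some }v\in E.$$

The set $Z$ measures how much failure of closedness is allowed. The choice $Z=F$ means fixed-point closedness, and $Z=E$ imposes no closedness at all.

**Corollary 3.8.** *Let $E$ be a strictly convex reflexive Banach space with the Kadec-Klee property and a Fréchet differentiable norm.*

(i) *If $E$ is separable, then $\mathcal M(F,Z)$ is solvable if and only if there is no closed convex set $K$ with empty interior such that $F\subsetneq K\subset Z$.*

(ii) *Whether or not $E$ is separable, $\mathcal M(F,E)$ is solvable if and only if $F$ has nonempty interior or is a closed hyperplane.*

(iii) *The class of quasi-ϕ-nonexpansive self-mappings of $E$ with at most one point of discontinuity is solvable if and only if $E$ is separable.*

*In all the solvable cases, one deterministic scheme converges strongly to $\Pi_{F(S)}x_1$: iteration (1.5) with $C=E$, $I=\{1\}$, $R_1=S$, fixed weights satisfying (3.1), and the probes of Lemma 2.7.*

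*Proof.* List the evaluations of this scheme consecutively, and repeat each iterate until the next one is available. The scheme is then a method, and it is admissible by Theorem 3.1(a).

(i) Suppose that no such $K$ exists. For $C=E$, hidden extensions have empty interior, so no member of $\mathcal M(F,Z)$ has one. Theorem 3.1(b) applies. If such a $K$ exists, Theorem 3.6 provides, for every admissible method, a member of $\mathcal M(F,Z)$ on which the method fails with positive probability.

(ii) Sufficiency follows from Theorem 3.1(c). Conversely, suppose that $F$ has empty interior and is not a closed hyperplane. If $F$ lies in a closed hyperplane, let $K$ be that hyperplane. Otherwise choose $p\in F$ and $z\notin F$, and let $K=F+[0,z-p]$, which has empty interior by Lemma 2.9(i). In both cases, $K$ is a closed convex set with empty interior that properly contains $F$, and Theorem 3.6 applies.

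(iii) This follows from Corollary 3.3(ii) and Theorem 3.7. □
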